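# Learning from Sorted Slices: The Precision at Which Quantile Tokens Reveal a Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantile Transformer encodes $M$ samples in $\mathbb R^d$ by sorting their projections along $L=d(d+1)/2$ directions. These projections identify elliptical laws, but not general ones. We ask how many bits per entry are needed for the same token to reveal an arbitrary smooth density. For fixed-point storage with step $\sigma$ and any finite range covering the region of interest, the minimax risk is, up to constants, that of
$$N=\min\{M,\ M^{2-L}\sigma^{d-L}\}$$
intact samples. The density becomes learnable at $\frac{L-2}{L-d}\log_2M$ fractional bits, which never exceeds $\frac43\log_2M$. This is also the precision threshold for universality of the architecture, and it lies strictly below the precision needed to locate a constant fraction of the particles. More generally, we determine the minimax rate for every finite spanning set of integer directions in terms of its matroid.

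## 1 Introduction

This paper determines how much a quantile token knows about the measure that generated it. Specifically, for $X_1,\dots,X_M\overset{\rm iid}{\sim}f$ and vectors $v_1,\dots,v_L$, we observe the $L$ separately sorted lists
$$Z_\ell=\operatorname{sort}\big(Q(\langle v_\ell,X_1\rangle),\dots,Q(\langle v_\ell,X_M\rangle)\big),\qquad \ell\in[L],\tag{1}$$
where $Q$ rounds to a fixed-point format. We seek to estimate $f$ from the single token $Z=(Z_\ell)_\ell$.

Without rounding, (1) is the encoder of the Quantile Transformer (Anonymous, 2027). That work proves universality for elliptical laws, which its projections identify (Fraiman et al., 2023), and leaves broader classes open. Finitely many projected *laws* never identify a general density. However, the lists in (1) come from the *same particles* and the directions are linearly dependent, so the fine fluctuations of the lists are coupled. Rounding gradually erases this coupling. The natural question is therefore at what precision the missing information appears.

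**Related work.** Exact sorted projections identify almost every point cloud with few directions (Balan et al., 2022). Identifying every cloud requires more directions as $M$ grows (Matoušek et al., 2008; Dym et al., 2025).

Statistically, (1) is a broken sample with $L$ lists. For two lists with a known joint law, the detection problem is settled by Bai & Hsing (2005) and Jiao et al. (2025). Gong et al. (2026) estimate a regression vector without recovering the matching, and Bi et al. (2026) estimate a density from batched broken samples. For several lists with a known law, Wang & Hu (2026) show that recovery of the matching is governed by a minimum over partitions, the shared information of Chan et al. (2015). Formally, their criterion is our condition $N=M$.

The closest work is Liu & Chen (2026), on marginal tables that share $M$ rows. For fixed alphabets and cell masses bounded below, an interaction covered by $r$ tables carries information of order $M^{2-r}$. Hence one release cannot consistently reveal an interaction with $r\ge2$. They note that their constants deteriorate with the alphabet size and that structural zeros can invalidate the result. Both features are present in (1). We quantify their effect exactly, and find that one release can reveal an entire density.

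Our estimator is an averaged polyspectrum (Brillinger, 1965), related to the cumulant estimators of Frasinski (2022) and Liu & Chen (2026). Our converse uses the other particles as noise, as do Liu & Chen (2026) and the privacy blanket of Balle et al. (2019).

**Contributions.**

- **C1.** Theorem 3.1 gives the minimax rate for every spanning set of integer directions, with no logarithmic gap.
- **C2.** Proposition 3.2 shows that only about $N$ particles can be located. When $1\ll N\ll M/\log^LM$, the density is learned although almost all particles are lost.
- **C3.** Theorem 4.1 gives the precision threshold for universality of the Quantile Transformer on smooth, non-elliptical classes.

## 2 Preliminaries and problem setting

**Notation.** Let $d\ge2$, and let $V=[v_1,\dots,v_L]\in\mathbb Z^{d\times L}$ have nonzero, pairwise non-parallel columns spanning $\mathbb R^d$. Its pseudoinverse is $V^+$. For $B\subseteq[L]$, let $\operatorname{rk}B$ be the dimension of $\operatorname{span}\{v_\ell:\ell\in B\}$. A nonempty $B$ is a *flat* if this span contains no other column. For $\tau\in\mathbb R^L$, the vector $\tau_B$ has the entries outside $B$ set to zero. We write $\widehat g(\xi)=\int g(x)e^{i\langle\xi,x\rangle}dx$, $a\vee b=\max\{a,b\}$, and $P_f$ for the law of $Z$.

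**Problem setting.** A fixed-point format has a step $\sigma\in(0,1]$ and a finite range $R$, beyond which it saturates:
$$Q(y)=\sigma\big\lfloor\max\{-R,\min\{y,R\}\}/\sigma\big\rfloor .$$
It has $\log_2(1/\sigma)$ fractional bits. Error is measured on the window
$$\mathcal W=\{x:|\langle v_\ell,x\rangle|\le A\text{ for all }\ell\},$$
where $A\ge1$ is fixed and $R\ge A+2$.

Fix an integer $s\ge d+1$ and $\Lambda>0$. The class $\mathcal F$ consists of the probability densities with $\|f\|_{H^s}\le\Lambda$ and $\|\partial^\alpha f\|_{L^1}\le\Lambda$ for $1\le|\alpha|\le d+1$. Unless stated otherwise, constants $c,C>0$ depend only on $V,A,s,\Lambda$.

**Standard transformer architecture.** We use Corollary 2.1 of Anonymous (2027), which builds on Alberti et al. (2023). It states that for compact $\mathcal U\subset\mathbb R^q$, every continuous map $\mathcal U^T\to(\mathbb R^q)^T$ is a uniform limit of softmax transformers $\mathcal T_\theta$ with positional encodings.

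### 2.1 Sorted slices as a statistical experiment — an abstract framework

**Step 1: tokens as monomials.** Introduce a variable $z_{\ell,y}$ for each slice $\ell$ and stored value $y$, and put
$$\mathsf m_B(x)=\prod_{\ell\in B}z_{\ell,Q(\langle v_\ell,x\rangle)},\qquad \mathsf m=\mathsf m_{[L]} .$$
We call the level sets of $\mathsf m$ *cells*. Observing $Z$ is equivalent to observing $\prod_j\mathsf m(X_j)$. Identify a signed measure on monomials with the polynomial having those coefficients. Then
$$P_f=p^M,\qquad p=\int\mathsf m(x)f(x)\,dx.\tag{2}$$
Let $\|\cdot\|_1$ be the sum of the absolute coefficients. It is submultiplicative, and it is unchanged by multiplication by a monomial.

**Step 2: invisible perturbations.** A bounded function $h$ supported in $\mathcal W$ is *invisible* if
$$\int h(x)\,F\big((\langle v_\ell,x\rangle)_{\ell\in B}\big)\,dx=0$$
for all bounded measurable $F$ and all $B$ with $\operatorname{rk}B<d$. Nonzero examples are classical in tomography (Smith et al., 1977): differentiate a smooth bump once along the normal of each hyperplane spanned by columns of $V$. Translates and dilates of such a function remain invisible while supported in $\mathcal W$.

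**Step 3: the effective sample size.** For a partition $\pi$ of $[L]$, define
$$\Delta(\pi)=\sum_{B\in\pi}\operatorname{rk}B-d,\qquad N_\pi=M^{2-|\pi|}\sigma^{-\Delta(\pi)},\qquad N=\min_\pi N_\pi .\tag{3}$$
The one-block partition gives $N\le M$. The partition into singletons gives $N\le1$ whenever $\sigma\ge1/M$.

**Discussion.** A heuristic explains (3) for the planar directions $e_1,e_2,e_1+e_2$. Count the triples, one entry from each list, with $y_1+y_2\approx y_3$. The $M$ true particles are hidden among about $M^3\sigma$ accidental triples. Identifying them requires $M^3\sigma\ll M$. Measuring their density only requires $M$ to exceed the *fluctuation* $(M^3\sigma)^{1/2}$. The squared signal-to-noise ratio is $1/(M\sigma)$, which is $N_\pi$ for the singleton partition.

## 3 The case of arbitrary integer directions

Our main result says that the token gives the classical rate for $N$ fully observed samples.

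**Theorem 3.1 (Minimax rate).** *For all $M\ge1$, $\sigma\in(0,1]$ and $R\in[A+2,\infty)$,*
$$c\,(N\vee1)^{-\frac{2s}{2s+d}}\ \le\ \inf_{\widetilde f}\sup_{f\in\mathcal F}\mathbb E_f\|\widetilde f(Z)-f\|_{L^2(\mathcal W)}^2\ \le\ C\,(N\vee1)^{-\frac{2s}{2s+d}} .$$
*In particular, uniformly consistent estimation is possible if and only if $N\to\infty$.*

Intermediate partitions can matter. Take four coplanar directions in $\mathbb R^3$ and two outside their plane, with $\sigma=M^{-7/4}$. The singleton partition gives $M^{5/4}$, while grouping the coplanar directions gives $M^{3/4}$.

**Token decoding.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-A,A]$ and vanishes outside $[-A-1,A+1]$. Put
$$w(x)=\prod_\ell\chi(\langle v_\ell,x\rangle),\qquad S_\ell(u)=\sum_{j=1}^M\chi(Z_{\ell,j})\,e^{iuZ_{\ell,j}/\sigma}.$$
When $N>1$, Appendix B.1 shows that there is a closed ball $\mathcal B\subset\ker V$, depending only on $V$, on which
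$$\sum_\ell|\kappa_\ell|\,\|v_\ell\|\le\tfrac12,\qquad V\kappa_B\ne0\quad\text{for }\emptyset\ne B\subsetneq[L].\tag{4}$$
Let $a(\kappa)=\int_{[0,1)^d}\exp\big(i\sum_\ell\kappa_\ell\lfloor\langle v_\ell,u\rangle\rfloor\big)du$. With $\kappa$ uniform on $\mathcal B$, we estimate $\widehat{wf}(\xi)$ by
$$\Psi(\xi)=\frac1M\,\mathbb E_\kappa\Big[\frac1{a(\kappa)}\prod_{\ell=1}^LS_\ell(\tau_\ell)\Big],\qquad \tau=\kappa+\sigma V^+\xi .\tag{5}$$
The high frequencies $\kappa/\sigma$ cancel when all $L$ entries come from one particle. By (4), they cancel on no proper subset of the slices. Fourier inversion then gives the upper bound (Appendix B.1).

**Indistinguishability.** Let $\mathcal W^+$ be the closed $1$-neighborhood of $\mathcal W$. For each flat $B$, choose $u_B$ orthogonal to $\{v_\ell\}_{\ell\in B}$ such that
$$|\langle v_\ell,x+u_B\rangle|>R\qquad\text{for all }\ell\notin B,\ x\in\mathcal W^+ .$$
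A large multiple of a generic orthogonal vector works, and $u_{[L]}=0$. A particle in $\mathcal W^++u_B$ saturates every slice outside $B$, so it adds noise only to the slices in $B$. Call a density *$c_0$-covering* if it is at least $c_0$ on each set $\mathcal W^++u_B$.

**Proposition 3.1.** *If $f$ and $f+h$ are $c_0$-covering densities and $h$ is invisible, then*
$$\mathrm{TV}(P_f,P_{f+h})\le C(c_0)\,\|h\|_{L^2}\sqrt{N\vee M^{2-d}} .$$

The proof is in Appendix B.2, and the lower bound of Theorem 3.1 is deduced in Appendix B.3. The same noise hides individual particles (proof in Appendix B.4).

**Proposition 3.2.** *Let $f\in\mathcal F$ be $c_0$-covering and let $\sigma\le1/M$. Consider any rule, possibly depending on $f$, that maps $Z$ to a list of $M$ cells. The expected number of particles that lie in $\mathcal W$ and in a listed cell is at most $C(c_0)\,N\log^L(2M)$.*

**Computational complexity.** Replacing $\mathbb E_\kappa$ in (5) by $M^{L-1}$ random draws preserves the error bound. For fixed $V$, each Fourier coefficient therefore costs $O(M^L)$ operations, and no assignment problem is solved.

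## 4 The case of the Quantile Transformer

We now take the directions $\{e_k\}\cup\{e_k+e_{k'}:k<k'\}$ of Anonymous (2027), so that $L=d(d+1)/2$. Entries are stored before the constant normalizing factors are applied.

**Proposition 4.1.** *For these directions, $N=\min\{M,\ M^{2-L}\sigma^{d-L}\}$.*

The proof is in Appendix C.1. Consistency begins at $\sigma=M^{-\beta_d}$, where
$$\beta_d=\frac{L-2}{L-d}=1+\frac{2(d-2)}{d(d-1)}\le\frac43 ,$$
and the full rate is reached at $\sigma=M^{-1-2/d}$.

| $d$ | $M^{2-L}\sigma^{d-L}$ | $\beta_d$ | $1+2/d$ |
|---|---|---|---|
| 2 | $M^{-1}\sigma^{-1}$ | $1$ | $2$ |
| 3 | $M^{-4}\sigma^{-3}$ | $4/3$ | $5/3$ |
| 4 | $M^{-8}\sigma^{-6}$ | $4/3$ | $3/2$ |
| 5 | $M^{-13}\sigma^{-10}$ | $13/10$ | $7/5$ |

At a fixed precision, $N$ peaks at $M=\sigma^{-d/(d+2)}$. Beyond that point, putting more particles into the token makes the minimax rate worse.

**A converse without saturation.** In the plane, the exponent $\beta_2=1$ stays optimal even if no entry ever saturates (proof in Appendix C.2).

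**Proposition 4.2.** *Let $d=2$, let $k\ge4$ be even, and let $f$ be a density bounded away from zero near the origin. There are a nonzero $h\in C_c^\infty$ and a constant $C$, depending on $f$ and $k$, such that $f+h$ is a density and*
$$\mathrm{TV}(P_f,P_{f+\lambda h})\le C\lambda$$
*for all $\lambda\in[0,1]$, $M\ge k$, $\sigma\ge M^{-(k-2)/(k-1)}$ and $R\le\infty$.*

**Target function approximation and universality.** We keep the encoder and replace the elliptical decoder by the coordinate readout $D(z)=\frac1M\sum_j\delta_{(z_{1,j},\dots,z_{d,j})}$. It satisfies $W_2(D(z),D(z'))\le\|z-z'\|_2/\sqrt M$. For $\boldsymbol\mu=(\mu_1,\dots,\mu_T)$, let $\boldsymbol Z$ be the corresponding sequence of tokens. The next result is proven in Appendix C.3.

**Theorem 4.1 (Precision threshold for universality).** *Let $\sigma=\sigma_M$.*

*(a) Suppose $\sigma_MM^{\beta_d}\to0$. Let $\mathcal K\subset\mathcal F\cap\mathcal P_2(\mathbb R^d)$ be nonempty and $W_2$-compact, let $\varphi:\mathcal K^T\to\mathcal K^T$ be continuous, and let $\varepsilon,\delta>0$. There are $R$ and $M_0$ such that, for each $M\ge M_0$, some transformer satisfies*
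$$\sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb P_{\boldsymbol\mu}\Big(\max_{t\in[T]}W_2\big(D(\mathcal T_\theta(\boldsymbol Z)_t),\varphi(\boldsymbol\mu)_t\big)>\varepsilon\Big)<\delta .$$

*(b) Suppose that $d\ge3$ and $\sigma_MM^{\beta_d}\to\infty$, or that $d=2$ and $\sigma_M\ge M^{-b}$ for some $b<1$. Then there are $\varepsilon>0$ and two laws in $\mathcal F\cap\mathcal P_2(\mathbb R^d)$, one Gaussian, with the following property. For every $R$ and all sufficiently large $M$, each map from tokens to measures has $W_2$-error above $\varepsilon$ with probability at least $1/4$ under one of the two laws.*

Thus, below the threshold, no choice of network or decoder approximates even the identity map.

## 5 Conclusion, Limitations and Future Work

Ellipticity can be traded for smoothness and logarithmic precision, and (3) gives the exact terms of the trade.

Three limitations remain.

1. The general lower bound uses particles that saturate the format. For an infinite range our upper bound still holds, but we prove its consistency exponent optimal only for the three planar directions.
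2. Only the input token is quantized. The transformer computes exactly, and we do not bound its size or training cost.
3. We treat uniform grids and integer directions. Other number formats may have different thresholds.

## A Auxiliary results used throughout the paper

Write $n_\ell(x)=\lfloor\langle v_\ell,x\rangle/\sigma\rfloor$. The stored value $Q(\langle v_\ell,x\rangle)$ is $\sigma$ times $n_\ell(x)$ clipped to $[\lfloor-R/\sigma\rfloor,\lfloor R/\sigma\rfloor]$. In particular, a token with a smaller range is a function of the token with a larger range.

**Lemma A.1 (Cell volumes).** *For $B\subseteq[L]$ and $r>0$ there is $c>0$ such that, for every $\sigma\le1$ and almost every $x$,*
$$\operatorname{vol}\{x':\|x'-x\|\le r,\ n_\ell(x')=n_\ell(x)\text{ for }\ell\in B\}\ge c\,\sigma^{\operatorname{rk}B}.$$

*Proof.* Let $E=\operatorname{span}\{v_\ell:\ell\in B\}$. Each level set of $(n_\ell)_{\ell\in B}$ has the form $P+E^\perp$, with $P\subset E$ bounded and convex. At $\sigma=1$ there are finitely many level sets modulo $\mathbb Z^d$, because $V$ is integral. Discard the null ones. After rescaling, each remaining $P$ has diameter at most $C\sigma$ and volume at least $c\sigma^{\operatorname{rk}B}$ in $E$. Shrink $P$ by a fixed factor towards the projection of $x$, and take its product with a ball of radius $r/2$ in $E^\perp$. ∎

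**Lemma A.2 (Flats suffice).** *If $\sigma\le1/M$, the minimum in (3) is attained at a partition into flats.*

*Proof.* Take a minimizer with the fewest blocks. If the span of one block contains a column from another block, then merging the two lowers $\Delta$ by at least one. This multiplies $N_\pi$ by at most $M\sigma\le1$, a contradiction. ∎

The next lemma rests on the variance formula for degenerate U-statistics (Hoeffding, 1948). Liu & Chen (2026, Lemma 5) give a version for fair coins. Countable sums of monomials are understood as series with finite $\|\cdot\|_1$.

**Lemma A.3 (Smoothing).** *Let $p$ be a positive probability vector on a countable set $\mathcal O$ of monomials. For a signed measure $\Gamma$ on $\mathcal O^r$, put $\|\Gamma\|_*^2=\sum\Gamma^2/p^{\otimes r}$. For probability vectors $q_1,\dots,q_r$ on $\mathcal O$ and $n\ge0$,*
$$\Big\|p^n\int\prod_{j=1}^r(\omega_j-q_j)\,d\Gamma(\omega)\Big\|_1\le\binom{n+r}r^{-1/2}\|\Gamma\|_*\prod_{j=1}^r(1+\|q_j\|_*).$$

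*Proof.* By Cauchy–Schwarz, $|\nu(\mathcal O)|\le\|\nu\|_*$. Hence the operator $\nu\mapsto\nu-\nu(\mathcal O)q_j$ has norm at most $1+\|q_j\|_*$. Apply the tensor product of these operators to $\Gamma$, and call the result $\Gamma'$. The integral in the statement equals $\int\omega_1\cdots\omega_r\,d\Gamma'$. The function $g=\Gamma'/p^{\otimes r}$ has $p$-mean zero in each argument.

Let $Y_1,\dots,Y_{n+r}$ be independent with law $p$. Let $\bar g$ be the average of $g(Y_{j_1},\dots,Y_{j_r})$ over $j_1<\dots<j_r$. The expression to be bounded is $\mathbb E[\bar g\,Y_1\cdots Y_{n+r}]$, so its norm is at most $\mathbb E|\bar g|$. The summands of $\bar g$ are orthogonal, which gives $\mathbb E\bar g^2=\binom{n+r}r^{-1}\|\Gamma'\|_*^2$. ∎

## B Omitted results in Section 3

### B.1 Upper bound in Theorem 3.1

The zero estimator has risk at most $\Lambda^2$, so we may assume that $N$ exceeds a large constant. Then $M\ge N$ is large, $\sigma<1/M$, and every two-block partition has $\Delta\ge1$.

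**Choice of frequencies.** For any partition $\pi$, the map $\kappa\mapsto(V\kappa_B)_{B\in\pi}$ sends $\ker V$ onto the tuples $(y_B)$ with $y_B\in\operatorname{span}\{v_\ell:\ell\in B\}$ and $\sum y_B=0$. Its rank is therefore $\Delta(\pi)$.

For two blocks, this shows that $\{V\kappa_B=0\}$ is a proper subspace of $\ker V$. Hence a ball satisfying (4) exists. Since $V\kappa=0$, the phase defining $a(\kappa)$ has absolute value at most $\sum|\kappa_\ell|\le1/2$. Thus $|a(\kappa)|\ge\cos(1/2)$.

Fix $\|\xi\|\le\sqrt M$. As $\sigma\|\xi\|\le M^{-1/2}$ is small, we have $\|V\tau_B\|\le1$ for all $B$, and $\|V\tau_B\|\ge c$ for nonempty proper $B$.

**One-particle moments.** The cutoff $\chi$ vanishes on saturated values, so
$$S_\ell(\tau_\ell)=\sum_j\eta_\ell(X_j),\qquad \eta_\ell(x)=\chi(\sigma n_\ell(x))\,e^{i\tau_\ell n_\ell(x)} .$$
Use primes for a second frequency $\kappa'\in\mathcal B$, and define
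$$m(B,B')=\mathbb E\prod_{\ell\in B}\eta_\ell(X_1)\prod_{\ell\in B'}\overline{\eta'_\ell(X_1)},\qquad \zeta=V\tau_B-V\tau'_{B'} .$$
We claim that
$$|m(B,B')|\le C(1+\|\zeta\|/\sigma)^{-d-1}.\tag{6}$$

Write $m=\int fG\Phi$, where $G$ collects the cutoffs and $\Phi$ the exponentials. Integrality of $V$ gives $n_\ell(x+\sigma e_k)=n_\ell(x)+v_{\ell,k}$, so $\Phi(x+\sigma e_k)=e^{i\zeta_k}\Phi(x)$. If $\mathrm D$ is the forward difference with step $\sigma e_k$, then
$$(e^{-i\zeta_k}-1)^{d+1}m=\int \mathrm D^{d+1}(fG)\,\Phi .$$
Along each progression $x+\sigma\mathbb Ze_k$, the function $G$ agrees with a smooth function whose derivatives are bounded uniformly in $x$. Hence $\|\mathrm D^jG\|_\infty\le C\sigma^j$ for $j\le d+1$. Also $\|\mathrm D^jf\|_{L^1}\le C\sigma^j$. By the discrete Leibniz rule, the right side is $O(\sigma^{d+1})$. Since $|\zeta_k|\le2$ for every $k$ and $|m|\le1$, (6) follows. In particular,
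$$M|m(B,\emptyset)|\le C,\qquad M|m(\emptyset,B)|\le C\qquad\text{for }\emptyset\ne B\subsetneq[L].\tag{7}$$

**Mean.** Put $\vartheta=\mathbb E_\kappa[m([L],\emptyset)/a(\kappa)]$, so that $|\vartheta|\le2$. Expand the product in (5), grouping the slices that use the same particle. With $(M)_r=M(M-1)\cdots(M-r+1)$, (7) gives
$$\mathbb E\Psi=\frac1M\mathbb E_\kappa\Big[\frac1{a(\kappa)}\sum_\pi(M)_{|\pi|}\prod_{B\in\pi}m(B,\emptyset)\Big]=\vartheta+O(1/M).$$

To identify $\vartheta$, replace $\sigma n_\ell(x)$ by $\langle v_\ell,x\rangle$ in the cutoffs and in the part of the phase involving $\xi$. This yields
$$m([L],\emptyset)=\int f(x)w(x)e^{i\langle\xi,x\rangle}\,e^{i\sum_\ell\kappa_\ell n_\ell(x)}\,dx+O\big(\sigma(1+\|\xi\|)\big).$$
The last exponential is $\sigma\mathbb Z^d$-periodic with mean $a(\kappa)$. By the $L^1$ Poincaré inequality on cubes of side $\sigma$, replacing it by its mean costs another $O(\sigma(1+\|\xi\|))$. Therefore $|\vartheta-\widehat{wf}(\xi)|^2\le C/M$.

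**Second moment.** With $\kappa,\kappa'$ independent,
$$\mathbb E|\Psi|^2=M^{-2}\sum_\Pi(M)_{|\Pi|}\,\mathbb E_{\kappa,\kappa'}\Big[\frac{1}{a(\kappa)\overline{a(\kappa')}}\prod_{(B,B')\in\Pi}m(B,B')\Big],$$
where $\Pi$ ranges over partitions of two disjoint copies of $[L]$.

Suppose first that $(\emptyset,[L])$ is a block. If the only other block is $([L],\emptyset)$, the term equals $(1-1/M)|\vartheta|^2$. Otherwise it is $O(1/M)$ by (7).

In every remaining term, each block with $B=\emptyset$ contributes $O(1)$ by (7), including its factor $M$. The nonempty sets $B$ form a partition $\pi$ of $[L]$. For fixed $\kappa'$, (6) bounds the term by
$$CM^{|\pi|-2}\,\mathbb E_\kappa\prod_{B\in\pi}\big(1+\|V\kappa_B-y_B\|/\sigma\big)^{-d-1},$$
where the vectors $y_B$ do not depend on $\kappa$.

Among the coordinates of the vectors $V\kappa_B$, choose $\Delta(\pi)$ linearly independent forms on $\ker V$. Their joint density is bounded. Moreover, $(1+\|y\|)^{-d-1}\le\prod_{k\le d}(1+|y_k|)^{-1-1/d}$, and each factor is integrable. So the expectation is at most $C\sigma^{\Delta(\pi)}$, and the term is at most $C/N_\pi$.

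Altogether $\mathbb E|\Psi|^2=|\vartheta|^2+O(1/N)$. Combining this with the mean gives
$$\mathbb E|\Psi(\xi)-\widehat{wf}(\xi)|^2\le C/N\qquad\text{for }\|\xi\|\le\sqrt M.\tag{8}$$

The same expansion with $\kappa'=\kappa$, using (7) and $|m|\le1$, gives $M^{-2}\mathbb E|\prod_\ell S_\ell(\tau_\ell)|^2\le CM^{L-2}$. Thus using $M^{L-1}$ random frequencies adds only $O(1/M)$ to (8).

**Inversion.** Let $\widetilde f$ be the inverse Fourier transform of $\Psi\,1_{\{\|\xi\|\le\Xi\}}$, with $\Xi=N^{1/(2s+d)}\le\sqrt M$. Since $\|wf\|_{H^s}\le C$, Plancherel's identity gives
$$\mathbb E\|\widetilde f-wf\|_{L^2}^2\le C(\Xi^d/N+\Xi^{-2s})\le CN^{-2s/(2s+d)} .$$
Take real parts, and recall that $w=1$ on $\mathcal W$. ∎

### B.2 Indistinguishability (Proposition 3.1)

For $\lambda\in[0,1]$, the density $f+\lambda h$ is $c_0$-covering. Let $p$ be its one-particle polynomial, and let $\dot p=\int\mathsf m\,h$. By (2), $\partial_\lambda P_{f+\lambda h}=M\dot p\,p^{M-1}$. It suffices to bound the norm of this derivative uniformly in $\lambda$.

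Fix a partition $\pi$ into flats. The set $\mathcal W^++u_B$ is connected, so each slice outside $B$ saturates on it with a constant sign. Hence there is a monomial $U_B$ with
$$\mathsf m(x+u_B)=U_B\,\mathsf m_B(x)\qquad\text{for }x\in\mathcal W^+ .$$
By Lemma A.1,
$$p\big(U_B\mathsf m_B(x)\big)\ge c\,c_0\,\sigma^{\operatorname{rk}B}\qquad\text{for almost every }x\in\mathcal W,\tag{9}$$
where $p(\omega)$ denotes the coefficient of $\omega$.

Let $\bar{\mathsf m}_B$ be the average of $\mathsf m_B$ over $\mathcal W^+$, and put $q_B=U_B\bar{\mathsf m}_B$. Both are probability vectors. Coefficientwise $q_B\le p/(c_0\operatorname{vol}\mathcal W^+)$, so $\|q_B\|_*\le C(c_0)$.

Expanding $\mathsf m=\prod_{B\in\pi}\mathsf m_B$ around these averages gives
$$\dot p=\sum_{S\subseteq\pi}\ \prod_{B\in\pi\setminus S}\bar{\mathsf m}_B\int h(x)\prod_{B\in S}\big(\mathsf m_B(x)-\bar{\mathsf m}_B\big)\,dx .$$
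By invisibility, the term indexed by $S$ vanishes unless the union of its blocks has rank $d$.

Consider such an $S$. Removing the factors $\bar{\mathsf m}_B$ with $B\notin S$ cannot decrease the norm. Multiplying by the monomial $\prod_{B\in S}U_B$ preserves it. So the contribution of $S$ to $\|M\dot p\,p^{M-1}\|_1$ is at most
$$M\Big\|p^{M-1}\int\prod_{B\in S}(\omega_B-q_B)\,d\Gamma\Big\|_1,\tag{10}$$
where $\Gamma$ is the image of $h\,dx$ under $x\mapsto(U_B\mathsf m_B(x))_{B\in S}$.

Nothing saturates on $\mathcal W$, so the fibers of this map in $\mathcal W$ have volume at most $C\sigma^d$. Cauchy–Schwarz on each fiber, together with (9), gives
$$\|\Gamma\|_*^2\le C(c_0)\,\|h\|_{L^2}^2\,\sigma^{d-\sum_{B\in S}\operatorname{rk}B}.$$
By Lemma A.3, the square of (10) is at most
$$C(c_0)\,\|h\|_{L^2}^2\cdot M^2\sigma^d\prod_{B\in S}\big(M\sigma^{\operatorname{rk}B}\big)^{-1}.\tag{11}$$

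If $\sigma\le1/M$, take $\pi$ from Lemma A.2. Every factor $(M\sigma^{\operatorname{rk}B})^{-1}$ is at least $1$. So (11) is largest at $S=\pi$, where it equals $C(c_0)\|h\|_{L^2}^2N$.

If $\sigma>1/M$, take the singletons, which are flats. Every factor is now below $1$, and $|S|\ge d$. So (11) is at most $C(c_0)\|h\|_{L^2}^2M^{2-d}$.

Summing over $S$ and integrating over $\lambda$ completes the proof. ∎

### B.3 Lower bound in Theorem 3.1

Let $f_0$ be the equal mixture of the Gaussians $\mathcal N(u_B,\varsigma^2I)$ over all flats $B$. Choose $\varsigma$ so large that the norms defining $\mathcal F$ are at most $\Lambda/2$ for each component. Then $f_0$ is $2c_0$-covering, with $c_0$ independent of $R$.

Let $h_0$ be a differentiated bump as in Step 2, supported in the unit ball. Put $\rho=c(N\vee1)^{-1/(2s+d)}$. Choose $J\ge c\rho^{-d}$ disjoint balls of radius $\rho$ in $\mathcal W$, with centers $x_j$. Set
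$$h_j=\gamma\rho^s\,h_0\big((\cdot-x_j)/\rho\big),\qquad f_\epsilon=f_0+\sum_j\epsilon_jh_j,\qquad\epsilon\in\{0,1\}^J .$$
For a small constant $\gamma$, every $f_\epsilon$ lies in $\mathcal F$ and is $c_0$-covering. Here we use $s\ge d+1$. Also $\|h_j\|_{L^2}^2\le C\gamma^2/(N\vee1)$. After decreasing $\gamma$, Proposition 3.1 gives total variation at most $1/2$ between the token laws of any two vectors $\epsilon$ that differ in one coordinate.

We finish with Assouad's argument. Given $\widetilde f$, estimate $\epsilon_j$ by the closer of $f_0$ and $f_0+h_j$ in $L^2$ of the $j$th ball. Under the uniform prior on $\epsilon$, each estimate is wrong with probability at least $1/4$. Each error costs at least $\|h_j\|_{L^2}^2/4$. The risk is therefore at least $J\|h_1\|_{L^2}^2/16\ge c\rho^{2s}$. ∎

### B.4 Locating particles (Proposition 3.2)

Constants here may depend on $c_0$. Let $\pi=\{B_1,\dots,B_r\}$ be as in Lemma A.2, and put $U=\prod_jU_{B_j}$. We only need to consider cells $\omega=\mathsf m(x)$, $x\in\mathcal W$, that meet $\mathcal W$ in positive measure. For such a cell, put $\omega^j=U_{B_j}\mathsf m_{B_j}(x)$, so that $\prod_j\omega^j=U\omega$. Since $f$ is bounded, (9) gives
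$$\mathbb P(X_1\in\mathcal W,\ \mathsf m(X_1)=\omega)\le C\sigma^d\le C\sigma^{-\Delta(\pi)}\prod_jp(\omega^j).$$

Let $\mathcal L$ be the listing rule, and let $Y_1,\dots,Y_n$ be independent with law $p$, where $n=M-1+r$. Conditioning on the cell of one particle, the expected count is at most
$$CM\sigma^{-\Delta(\pi)}\;\mathbb P\Big((Y_1,\dots,Y_r)=(\omega^1,\dots,\omega^r)\text{ for some }\omega\in\mathcal L(Y_1\cdots Y_n/U)\Big).$$
The list is taken to be empty if its argument is not a token.

Let $K$ be the largest multiplicity among $Y_1,\dots,Y_n$ of a monomial of the form $\omega^j$. The list is symmetric in the $Y$'s, and at most $MK^r$ ordered $r$-tuples of distinct indices match one of its entries. By exchangeability, the probability above is at most $M^{1-r}\,\mathbb EK^r$.

Each $\omega^j$ fixes an unsaturated value in some slice. The projections of $f$ have bounded densities, because $\|\nabla f\|_{L^1}\le C$. Hence $p(\omega^j)\le C\sigma\le C/M$. Summing over these monomials $y$ gives
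$$\mathbb Ee^K\le1+\sum_y\big(e^{(e-1)np(y)}-1\big)\le CM .$$
Thus $\mathbb EK^r\le C\log^r(2M)$, and the expected count is at most $CN_\pi\log^L(2M)$. ∎

## C Omitted results in Section 4

### C.1 The effective sample size (Proposition 4.1)

The matrices $v_\ell v_\ell^\top$ are linearly independent, so a block of rank $r$ has $|B|\le r(r+1)/2$. If $\sigma\ge M^{-1-2/d}$, then
$$(M\sigma)^{|B|-r}\ge M^{-r(r-1)/d}\ge M^{1-r},$$
which says that $M\sigma^r\le(M\sigma)^{|B|}$. Since $N_\pi=M^2\sigma^d\prod_B(M\sigma^{\operatorname{rk}B})^{-1}$, the singleton partition is a minimizer in this range. Its value is $M^{2-L}\sigma^{d-L}$.

At $\sigma=M^{-1-2/d}$ this value is $M$, because $(L-d)(1+2/d)=L-1$. Decreasing $\sigma$ further cannot decrease any $N_\pi$, so $N$ stays equal to $M$. ∎

### C.2 The planar converse without saturation (Proposition 4.2)

It suffices to treat $R=\infty$. We construct two random $k$-point clouds with equal projections, using a matching graph as in Matoušek et al. (2008).

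**The configuration space.** Let $G$ be the prism on $\mathbb Z_k\times\{0,1\}$. Color the edges of each $k$-cycle alternately $1$ and $2$, and color the rungs $3$. Call the vertex $(j,\epsilon)$ black if $j+\epsilon$ is even, and white otherwise.

Let $\mathcal C$ be the space of assignments $a\mapsto x_a\in\mathbb R^2$ such that $\langle v_\ell,x_a\rangle=\langle v_\ell,x_b\rangle$ on every edge $ab$ of color $\ell$. Each color is a perfect matching between black and white vertices, so
$$\prod_{a\text{ black}}\mathsf m(x_a)=\prod_{b\text{ white}}\mathsf m(x_b)\qquad\text{on }\mathcal C.\tag{12}$$

Orient all edges from black to white, and give the three edges at $a$ the values $x_{a,1}$, $x_{a,2}$ and $-x_{a,1}-x_{a,2}$. This identifies $\mathcal C$ with the cycle space of $G$, which has dimension $k+1$.

Let $I$ be a set of $j\ge1$ vertices that are all black or all white, and let $c_I$ be the number of components of $G-I$. The kernel of $x\mapsto(x_a)_{a\in I}$ is the cycle space of $G-I$, which has dimension $k-2j+c_I$. This map therefore has rank $2j+1-c_I$.

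Each rung contains at most one vertex of $I$. Two consecutive rungs stay joined in $G-I$ unless both meet $I$. It follows that
$$c_I=1\ \ (j=1),\qquad c_I\le j-1\ \ (2\le j<k),\qquad c_I=k\ \ (j=k).\tag{13}$$

**The perturbation.** Fix a black vertex $a$. It lies on two square faces and one $k$-cycle, and these three cycles share no other vertex. So for each white $b$, some cycle passes through $a$ and avoids $b$. This gives a configuration with $x_a\ne0=x_b$. Hence, in a generic configuration, $x_a$ differs from all the white points.

Scale such a configuration into a small disc around the origin, and draw $x$ from a smooth density on $\mathcal C$ concentrated near it. By (13), the point at each vertex $a'$ has a smooth, compactly supported density $h_{a'}$. The function
$$h=\gamma\Big(\sum_{a'\text{ black}}h_{a'}-\sum_{b\text{ white}}h_b\Big)$$
is nonzero and has integral zero. For small $\gamma>0$, all the functions $f+\lambda h$ are densities, and they are uniformly bounded below on a neighborhood of that disc.

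**The derivative.** Let $p$ be the one-particle series of $f+\lambda h$, let $\dot p=\int\mathsf m\,h$, and let $\Gamma_I$ be the law of $(\mathsf m(x_a))_{a\in I}$. Substitute $\mathsf m=p+(\mathsf m-p)$ in (12), take expectations, and multiply by $p^{M-k}$. The terms of order zero cancel, and those of order one give $\dot p\,p^{M-1}/\gamma$. Thus
$$\dot p\,p^{M-1}=\gamma\sum_{|I|\ge2}\pm\,p^{M-|I|}\int\prod_{a\in I}(\omega_a-p)\,d\Gamma_I ,$$
where $I$ ranges over the all-black and all-white sets.

For $|I|=j$, the vector $(x_a)_{a\in I}$ has a bounded density on a subspace of dimension $2j+1-c_I$. So each atom of $\Gamma_I$ has mass at most $C\sigma^{2j+1-c_I}$. Lemma A.1 gives $p(\mathsf m(x_a))\ge c\sigma^2$ almost surely. Therefore $\|\Gamma_I\|_*^2\le C\sigma^{1-c_I}$, and Lemma A.3 with every $q_j=p$ yields
$$\|M\dot p\,p^{M-1}\|_1^2\le C\max_{|I|\ge2}M^{2-|I|}\sigma^{1-c_I}.$$
By (13), the terms with $j<k$ are at most $(M\sigma)^{2-j}\le1$. The terms with $j=k$ equal $M^{2-k}\sigma^{1-k}\le1$. Integrating in $\lambda$ proves the claim. ∎

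### C.3 The universality threshold (Theorem 4.1)

**Part (a).** By uniform continuity, choose $\alpha>0$ such that moving each input of $\varphi$ by less than $\alpha$ moves each output by less than $\varepsilon/3$.

Write $\mathcal W_A$ for the window of size $A$, and identify laws with their densities. The map $(\mu,\nu)\mapsto\|\mu-\nu\|_{L^2(\mathcal W_A)}$ is lower semicontinuous, since it is a supremum of integrals of continuous compactly supported functions. So the sets $\{\|\mu-\nu\|_{L^2(\mathcal W_A)}>1/A\}$ are open and increase with $A$. They cover the compact set $\{(\mu,\nu)\in\mathcal K^2:W_2(\mu,\nu)\ge\alpha\}$. Fix an $A$ whose set covers it, and put $R=A+2$.

Given a token, let $\widetilde\mu$ be any element of $\mathcal K$ within $1/(2A)$ of $\widetilde f$ in $L^2(\mathcal W_A)$. Use a fixed element of $\mathcal K$ if there is none. Proposition 4.1 gives $N\to\infty$. By Theorem 3.1, Markov's inequality and a union bound, the event
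$$W_2(\widetilde\mu_t,\mu_t)<\alpha\qquad\text{for all }t\in[T]$$
has probability tending to one, uniformly on $\mathcal K^T$.

The distance from a law to the set of $M$-point clouds is $1$-Lipschitz and tends to zero pointwise, hence uniformly on $\mathcal K$. For large $M$, we can therefore choose $G(\boldsymbol Z)_t\in\mathbb R^{L\times M}$ with
$$W_2\big(D(G(\boldsymbol Z)_t),\varphi(\widetilde{\boldsymbol\mu})_t\big)<\varepsilon/3 .$$
There are finitely many tokens, so $G$ is a continuous map on a compact product set. Approximate it by a transformer within $\varepsilon/3$, and apply the Lipschitz bound for $D$.

**Part (b).** Let $f$ be a Gaussian density wide enough that the norms defining $\mathcal F$ are at most $\Lambda/2$.

For $d\ge3$, take $A=1$ and a nonzero smooth invisible $h$, small enough that $f+h\in\mathcal F$ and $f+h\ge f/2$. For each fixed $R\ge3$, both densities are $c_0(R)$-covering. Since $N\to0$ and $M^{2-d}\to0$, Proposition 3.1 gives $\mathrm{TV}(P_f,P_{f+h})\to0$. Smaller ranges only lose information.

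For $d=2$, choose an even $k\ge4$ with $(k-2)/(k-1)\ge b$. Take a sufficiently small multiple $h$ of the function in Proposition 4.2. Then $f+h\in\mathcal F$ and $\mathrm{TV}(P_f,P_{f+h})\le1/2$ for all $R$ and all $M\ge k$.

In both cases, set $\varepsilon=W_2(f,f+h)/3$. The events that an output lies within $\varepsilon$ of $f$, and within $\varepsilon$ of $f+h$, are disjoint. The two failure probabilities therefore sum to at least $1-\mathrm{TV}\ge1/2$. ∎
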